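# Trade-offs between Fleet Size and Number of Stops in the Unit Stop Number Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Unit Stop Number Problem, passengers travelling along a line are assigned to vehicles of capacity $C$ so as to minimize the total number of stops. The fewest stops cannot always be achieved with the fewest vehicles. We prove that the two objectives are nevertheless compatible up to constant factors that depend neither on $C$ nor on the instance. For every $\varepsilon\in(0,1]$, some solution uses at most $1+\varepsilon$ times the minimum number of vehicles and $O(\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)})$ times the minimum number of stops. A factor $\Omega(\varepsilon^{-1/3})$ is necessary. We also determine both ends of the trade-off. With exactly the minimum fleet, the worst-case factor on the stops is $C$. For fixed $\eta\in(0,1]$, a factor $2+\eta$ is achievable with a constant multiple of the minimum fleet, whereas a factor $2-\eta$ may require a multiple linear in $C$. The first result carries over to wavelengths and add-drop multiplexers in optical rings with unit requests and fixed routing.

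**Keywords:** Combinatorial optimization, dial-a-ride, traffic grooming, bicriteria approximation, discrepancy

## 1. Introduction

An operator of autonomous shuttles on a fixed circuit pays for two things. Each vehicle must be bought, and each stop costs time and energy. A small fleet requires that freed seats be refilled promptly, whoever is waiting. Few stops require that passengers with common stations travel together, even if seats stay empty. These requirements conflict.

Baïou et al. (2022) minimize the number of stops when the fleet is unlimited. They point out that an optimal solution may need more than the minimum number of vehicles. This leaves open how much the optimum of the unlimited model says about a fleet of realistic size. In this paper we show that a small percentage of spare vehicles always brings the number of stops within a constant factor of that optimum.

### 1.1. The Stop Number Problem with a limited fleet

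Let $V=\{1,\dots,n\}$ be the stations, in the order in which vehicles pass them. *Link* $x$ joins stations $x$ and $x+1$. Each of the $m$ demands $e\in E$ has a pick-up station $o_e$, a drop-off station $d_e>o_e$, and a size $w_e\in\{1,\dots,C\}$. It is *incident* to $o_e$ and $d_e$, and it *uses* the links of $I_e=\{o_e,\dots,d_e-1\}$. Demands with the same two stations are *parallel*.

For $F\subseteq E$, let $V(F)$ be the set of stations incident to $F$. The *load* of $F$ on link $x$ is
$$\ell_F(x)=\sum_{e\in F:\ x\in I_e}w_e ,$$
and the *height* of $F$ is its largest load. We write $L$ for the height of $E$.

A *solution with $p$ vehicles* is a partition of $E$ into $p$ possibly empty sets $E_1,\dots,E_p$, each of height at most $C$. It makes $\sum_i|V(E_i)|$ *stops*. Let $\mathrm{OPT}(p)$ be the fewest stops with $p$ vehicles, and let $\mathrm{OPT}=\min_p\mathrm{OPT}(p)$. Let $p_{\min}$ be the smallest $p$ for which a solution exists, and $p_{\mathrm{opt}}$ the smallest $p$ with $\mathrm{OPT}(p)=\mathrm{OPT}$.

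An instance is *unit* if all sizes equal 1. This is the Unit Stop Number Problem (USNP). We always have $p_{\min}\ge\lceil L/C\rceil$, with equality for unit instances. For $\lambda\ge1$, define
$$\alpha(\lambda)=\sup\ \frac{\mathrm{OPT}(\lfloor\lambda p_{\min}\rfloor)}{\mathrm{OPT}},$$
where the supremum ranges over all unit instances and all capacities.

### 1.2. Literature review

The Stop Number Problem is due to Pimenta et al. (2017), who asserted from experiments that $p_{\mathrm{opt}}=p_{\min}$ for unit instances. Baïou et al. (2021) refuted this. Baïou et al. (2022) gave a counterexample in which all demands share a link, and proved $p_{\mathrm{opt}}\le\lceil m/(\lfloor C/2\rfloor+1)\rceil$. These results do not quantify the stops lost by limiting the fleet.

In optical networks, USNP is traffic grooming on a path. Vehicles become wavelengths and stops become add-drop multiplexers (ADMs). On rings, the conflict between the two counts was observed by Gerstel et al. (1998) and by Chiu and Modiano (2000). Zhang and Qiao (2000) proposed algorithms aimed at both counts. For fixed $C$, Flammini et al. (2008) approximate the number of ADMs alone within $(2+o(1))\ln C$. We know of no earlier simultaneous guarantee for arbitrary traffic whose factors are independent of $C$.

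The closest result in spirit concerns coloured bin packing. Twigg and Xavier (2015) use asymptotically $1+\varepsilon$ times the optimal number of bins while spreading each colour over $O(1/\varepsilon)$ times its own optimum. A bin has one capacity constraint, whereas a vehicle has one on every link. Buchsbaum et al. (2004) nearly attain the load bound in dynamic storage allocation with small items, but their problem has no counterpart to shared stops.

Our proofs borrow three ideas:

- balanced colourings of intervals (de Werra, 1971; Antoniadis et al., 2011);
- peeling an interval family into thin layers, in the spirit of Kierstead and Trotter (1981);
- repeated random halving in which rare failures are repaired, as in quasi-uniform sampling (Varadarajan, 2010; Chan et al., 2012).

### 1.3. Our contribution

Section 2 proves a balancing theorem. It spreads the load evenly on all links while keeping prescribed groups of demands together at most of their stations. Its bounds do not depend on the number of links.

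Section 3 derives the upper bounds and Section 4 the lower bounds. Together they give
$$\Omega(\varepsilon^{-1/3})\le\alpha(1+\varepsilon)\le O\big(\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)}\big)\quad(0<\varepsilon\le\tfrac12),\qquad \alpha(1)=\infty,\qquad \lim_{\lambda\to\infty}\alpha(\lambda)=2 .$$
For unit instances of a given capacity $C$, the supremum of $\mathrm{OPT}(p_{\min})/\mathrm{OPT}$ is exactly $C$, and that of $p_{\mathrm{opt}}/p_{\min}$ is $\Theta(C)$. The bound $2+\eta$ holds for arbitrary sizes. The bound for $1+\varepsilon$ is proved for unit sizes, and extends to rings as an existence statement. Section 5 lists what remains open.

On a line, the upper bounds come from randomized polynomial-time algorithms that transform any given solution. The bounds on loads and on the fleet hold for every outcome. Only the number of stops is bounded in expectation, which also proves that a solution meeting the bound exists.

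## 2. Balancing analysis

Demands have arbitrary sizes throughout this section.

### 2.1. Auxiliary lemmas

**Remark 1.** *Let $Y$ be a set of links. If every demand of $X$ uses a link of $Y$, and $\ell_X(y)\le b$ for all $y\in Y$, then $X$ has height at most $2b$.*

Indeed, a demand of $X$ that uses link $x$ also uses the nearest link of $Y$ weakly to the left of $x$, or the nearest one weakly to its right.

The next lemma is classical and follows from the total unimodularity of interval matrices (de Werra, 1971; Antoniadis et al., 2011).

**Lemma 1.** *Consider a family of intervals of links, $n_x$ of which contain link $x$. The following can be found in polynomial time.*

*(i) For $a\in[0,1]$, a subfamily in which each link $x$ lies in $\lfloor an_x\rfloor$ or $\lceil an_x\rceil$ intervals.*

*(ii) For an integer $p\ge1$, a partition into $p$ subfamilies, in each of which each link $x$ lies in $\lfloor n_x/p\rfloor$ or $\lceil n_x/p\rceil$ intervals.*

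**Lemma 2.** *Let $F$ have height at most $M$ and sizes at most $h\le M$, and let $a\in[0,1]$. One can find $F'\subseteq F$ with $|\ell_{F'}(x)-a\ell_F(x)|\le3\sqrt{Mh}$ on every link $x$.*

*Proof.* Put $\beta=\sqrt{h/M}\le 1$. Round each size up to the nearest number $h(1+\beta)^{-j}$ with integer $j\ge0$. Apply Lemma 1(i) separately to each rounded size. For the rounded sizes, the error on a link is at most $\sum_jh(1+\beta)^{-j}\le2h/\beta$. Restoring the true sizes adds at most $\beta M$. ∎

**Lemma 3.** *Let $F$ have height at most $M$ and sizes at most $\tau$, and put $T=\lceil M/\tau\rceil$. One can partition $F$ into possibly empty layers $F_1,\dots,F_T$ such that*

*(i) every layer has height at most $4\tau$;*

*(ii) if $e\in F_s$, $e'\in F_t$ and $s<t$, then $I_e$ is not a proper subset of $I_{e'}$.*

*Proof.* Let $R$ be the set of demands not yet placed, and start with $X=R$. Call a member of $X$ *minimal* if its interval properly contains that of no other member. Delete minimal members one at a time, as long as this can be done while keeping
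$$\ell_X(x)\ge\min\{\ell_R(x),\tau\}\quad\text{for every link }x. \tag{1}$$
The final set $X$ is the next layer.

By (1), the height of $R$ drops by at least $\tau$ or becomes zero, so $T$ layers suffice. Later layers consist of deleted demands, and each was minimal when deleted. This proves (ii).

A minimal member $e$ of the final $X$ cannot be deleted, so it uses a link $y$ with $\ell_X(y)<\tau+w_e\le2\tau$. The interval of any member contains that of a minimal member, so every member uses such a link. Remark 1 gives (i). ∎

### 2.2. Splitting into two parts

Suppose that each group of demands is sent to one of two sides at random. On a long line, some links will be badly unbalanced. We repair them by releasing certain demands from their groups. Releasing a demand disturbs other links and may force further releases. The layers of Lemma 3 keep this chain reaction local.

**Lemma 4.** *Let $F$ have height at most $M$ and be partitioned into groups of height at most $h$. Let $a\in[0,1]$, $\sqrt{Mh}\le\tau\le M$ and $T=\lceil M/\tau\rceil$. One can draw a random set $F'\subseteq F$ with the following properties.*

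*(i) For every outcome and every link $x$, $|\ell_{F'}(x)-a\ell_F(x)|\le8\tau$.*

*(ii) For each station $v$, the probability that some group has demands incident to $v$ in both $F'$ and $F\setminus F'$ is at most*
$$36\,T^3\exp\big(-\tau^2/(2Mh)\big).$$

*Proof.* All sizes are at most $h\le\tau$, so we may take the layers of Lemma 3. For each group $P$, independently draw $z_P\in\{0,1\}$ with mean $a$, and set $z_e=z_P$ for $e\in P$. For $0\le t\le T$, define
$$D_t(y)=\sum_{e\in F_1\cup\dots\cup F_t:\ y\in I_e}(z_e-a)\,w_e .$$

We define sets $B_t$ of *blocked* links, starting from $B_0=\emptyset$. For $t=1,\dots,T$, a demand of $F_t$ is *released* if it uses a link of $B_{t-1}$. The set $B_t$ consists of

- the links of $B_{t-1}$,
- all links used by released demands of $F_t$, and
- all links $y$ with $|D_t(y)|>\tau$.

The set $F'$ contains the unreleased demands with $z_e=1$, together with the subset of the released demands chosen by Lemma 2.

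**Step 1: the load bound.** Fix a link $y$. We bound the contribution of the unreleased demands to $\ell_{F'}(y)-a\ell_F(y)$.

If $y\notin B_T$, no demand using $y$ is released. The contribution is then $D_T(y)$, and $|D_T(y)|\le\tau$.

Otherwise, let $t$ be the first index with $y\in B_t$. Among the demands using $y$, none in the layers before $t$ is released, and all in the layers after $t$ are released. Moreover $|D_{t-1}(y)|\le\tau$, and layer $t$ contributes at most $4\tau$ in absolute value.

In both cases the unreleased demands contribute at most $5\tau$ in absolute value. The released ones contribute at most $3\sqrt{Mh}\le3\tau$. This proves (i).

**Step 2: a release has a nearby cause.** Fix a link $x$ and put $J_{T+1}=\{x\}$. For $t=T,\dots,1$, let $J_t$ be the union of $J_{t+1}$ and the intervals of all demands of $F_t$ that meet $J_{t+1}$. The sets $J_1\supseteq\dots\supseteq J_{T+1}$ are intervals, and they do not depend on $z$.

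We claim that if a demand using $x$ is released, then
$$|D_t(y)|>\tau\quad\text{for some }t\in\{1,\dots,T\}\text{ and some }y\in J_{t+1}. \tag{2}$$
Suppose the released demand belongs to $F_s$. Its interval lies in $J_s$ and meets $B_{s-1}$, so $B_{s-1}\cap J_s\ne\emptyset$. Let $t$ be the smallest index with $B_t\cap J_{t+1}\neq\emptyset$, and pick $y$ in this intersection.

Then $t\ge1$ and $B_{t-1}\cap J_t=\emptyset$, so $y\notin B_{t-1}$. Any demand of $F_t$ using $y$ lies within $J_t$. It therefore avoids $B_{t-1}$ and is not released. The only remaining reason for $y\in B_t$ is $|D_t(y)|>\tau$.

**Step 3: few demands are relevant.** Fix $t$, and let $G$ be the set of demands of $F_1\cup\dots\cup F_t$ that meet $J_{t+1}$. Call the end links of $J_{t+1},\dots,J_{T+1}$ *anchors*. There are fewer than $2T$ of them.

Suppose that some $e\in G$ uses no anchor. Then, for some $s>t$, the interval $I_e$ lies strictly between the right ends of $J_{s+1}$ and $J_s$, or strictly between their left ends. The demand $e'\in F_s$ that determines this end of $J_s$ meets $J_{s+1}$, so it uses both anchors. Hence $I_e\subsetneq I_{e'}$, contrary to Lemma 3(ii).

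Thus every demand of $G$ uses an anchor, and the total size of $G$ is at most $2TM$.

**Step 4: the probability bound.** The function
$$\varphi(y)=\sum_{e\in G}w_e\big(\mathbf 1[o_e\le y]+\mathbf 1[d_e\le y]\big)$$
is nondecreasing and takes values in $[0,4TM]$. Let $y<y'$ belong to $J_{t+1}$. A demand that uses exactly one of these links has $o_e$ or $d_e$ in $(y,y']$. Therefore $|D_t(y)-D_t(y')|\le\varphi(y')-\varphi(y)$.

Classify the links of $J_{t+1}$ by the value of $\lfloor2\varphi(y)/\tau\rfloor$, and fix one representative in each class. There are at most $8T^2+1\le9T^2$ classes. If $|D_t|$ exceeds $\tau$ somewhere in $J_{t+1}$, it exceeds $\tau/2$ at a representative.

For a fixed link $y$, we can write $D_t(y)=\sum_P(z_P-a)f_P$, where $0\le f_P\le h$ and $\sum_Pf_P\le M$. Since $\sum_P f_P^2\le Mh$, Hoeffding's inequality gives
$$\Pr\big[|D_t(y)|>\tau/2\big]\le2\exp\big(-\tau^2/(2Mh)\big).$$
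Summing over $t$ and the representatives shows that (2) has probability at most $18T^3\exp(-\tau^2/(2Mh))$.

A demand incident to station $v$ uses link $v-1$ or link $v$. If no demand on these two links is released, every group keeps its demands incident to $v$ on one side. This proves (ii). ∎

### 2.3. Splitting among many vehicles

We call a set of vehicles a *convoy*. Applying Lemma 4 recursively gives our main tool. The calculation is in Appendix A.

**Theorem 1.** *There is an absolute constant $c\ge1$ for which the following holds. Let $p,r\ge1$ be integers, let $\theta,\eta\in(0,1]$, and let $\mu,h>0$ satisfy*
$$\frac{r\mu}{h}\ \ge\ \frac{c}{\theta^2}\,\ln\frac{2}{\theta\eta}. \tag{3}$$
*Let $F$ have height at most $p\mu$ and be partitioned into groups of height at most $h$. One can divide $p$ vehicles into at most $\max\{1,2p/r\}$ convoys, each of at most $r$ vehicles, and randomly distribute $F$ among the convoys so that:*

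*(i) for every outcome, the set $X$ given to a convoy of $q$ vehicles satisfies*
$$\Big|\frac{\ell_X(x)}{q}-\frac{\ell_F(x)}{p}\Big|\le\theta\mu\quad\text{on every link }x;$$

*(ii) for each group $P$ and station $v$, the expected number of convoys that receive a demand of $P$ incident to $v$ is at most $1+\eta$.*

## 3. Upper bounds

### 3.1. Nearly minimum fleets

We first prove that all vehicles can be kept almost equally loaded along the whole line.

**Theorem 2.** *Consider a unit instance, a solution with $S$ stops, an integer $p\ge L/C$, and $\varepsilon\in(0,1]$. One can draw a random partition $E_1,\dots,E_p$ of $E$ such that, for every outcome,*
$$\big|\ell_{E_i}(x)-\ell_E(x)/p\big|<\varepsilon C+1\quad\text{for all }i\text{ and }x,$$
*and the expectation of $\sum_i|V(E_i)|$ is $O(\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)})\,S$.*

*Proof.* Put $\theta=\varepsilon/10$ and $k=\lceil\theta^{-1}\sqrt{c\ln(2/\theta)}\,\rceil$, so that $k\ge1/\theta$. We show that $44kS$ stops suffice in expectation.

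The *span* of a demand $e$ is the number of stations in $(o_e,d_e]$ at which its vehicle stops in the given solution. A vehicle reaches each stop with at most $C$ demands on board, so
$$m\le\sum_{e\in E}\operatorname{span}(e)\le CS. \tag{4}$$
If $C<k$, apply Lemma 1(ii) to $E$. The error is less than 1, and there are at most $2m\le2kS$ stops. From now on, assume $C\ge k$.

Call a demand *short* if its span is at most $k$, and *long* otherwise. By (4), the number $m'$ of long demands is at most $CS/k$.

Every use of Theorem 1 below has $\mu=2C$, $\eta=1$ and $r\mu/h=2k^2$. So (3) holds, and each use adds at most $2\theta C$ to the load error of a vehicle.

**Step 1: short demands.** A *bundle* is a maximal set of parallel short demands that share a vehicle in the given solution. A bundle is determined by its pick-up stop and its span. Hence there are at most $S$ bundles of each span $t\le k$.

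Let $b$ be the largest power of two not exceeding $C/k$. Let $b_0$ be the largest one not exceeding $\max\{1,C/k^2\}$. Cut a bundle of $y$ demands into

- $\lfloor y/b\rfloor$ *packets* of size $b$,
- at most one packet of each size $b_0,2b_0,\dots,b/2$, and
- a *remainder* of fewer than $b_0$ demands.

There are at most $m/b\le2kS$ packets of size $b$. Since $b_0>C/(2k^2)$, the number of smaller packets in a bundle of $y$ demands and span $t$ is at most
$$\log_2\Big(1+\frac{4k^2y}{C}\Big)\le\log_2\frac kt+\log_2\Big(1+\frac{4kty}{C}\Big)\le\log_2\frac kt+\frac{6kty}{C}.$$
Sum this over all bundles, using (4) and $\sum_{t\le k}\log_2(k/t)\le2k$. We obtain at most $8kS$ smaller packets.

Distribute the packets of each size among the $p$ vehicles by Lemma 1(ii), treating a packet as one interval. The total load error is less than $2b\le2\theta C$. The packets cause at most $20kS$ stops.

Nonempty remainders occur only if $b_0>1$, and then each has height at most $C/k^2$. Apply Theorem 1 with the remainders as groups, $h=C/k^2$ and $r=1$. There are at most $kS$ remainders, each incident to two stations. They cause at most $4kS$ stops in expectation.

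**Step 2: long demands.** If $C<k^2$, then $b_0=1$ and $m'\le kS$. In that case we add the long demands to the packets of size 1 in Step 1, at a cost of at most $2kS$ stops.

Otherwise we apply Theorem 1 to the long demands in three rounds.

1. Take as groups the long demands of each vehicle of the given solution. Use $h=C$ and $r=k^2$.
2. Within each convoy of round 1, sort the demands by pick-up station. Cut each class into as few groups of at most $\lfloor C/k\rfloor$ demands as possible. Use $h=C/k$ and $r=k$.
3. Within each convoy of round 2, sort the demands by drop-off station. Cut each class into as few groups of at most $\lfloor C/k^2\rfloor$ demands as possible. Use $h=C/k^2$ and $r=1$.

The load per vehicle starts at most $C$ and grows by at most $C/5$ per round. Thus $\mu=2C$ is valid throughout.

Let $N_1$ count the pairs formed by a convoy of round 1 and a station incident to its demands. Theorem 1(ii) gives $\mathbb E N_1\le2S$.

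Round 2 has at most $N_1+2km'/C\le N_1+2S$ groups. Each has a single pick-up station and reaches at most two convoys in expectation. These convoys have at most $k$ vehicles each. Hence the long demands cause at most $8kS$ pick-up stops in expectation.

A convoy of round 1 yields at most $2k$ convoys in round 2. So round 3 has at most $2kN_1+2k^2m'/C\le2kN_1+2kS$ groups. Each has a single drop-off station and reaches at most two vehicles in expectation. Hence the long demands cause at most $12kS$ drop-off stops in expectation.

**Step 3: totals.** Give each vehicle its packets, its share of the remainders and its long demands. The expected number of stops is at most $(20+4+8+12)kS=44kS$. The packets and the at most four uses of Theorem 1 give a load error of at most $10\theta C=\varepsilon C$. ∎

**Remark 2.** The factor in Theorem 2 is optimal up to $O(\sqrt{\ln(2/\varepsilon)})$. Take $C\ge1/\varepsilon$ parallel demands and $p\ge1/\varepsilon$. One vehicle could serve them all, but a partition as balanced as in the theorem spreads them over at least $1/(3\varepsilon)$ vehicles.

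We can now prove the main result.

**Theorem 3.** *Let $\varepsilon\in(0,1]$. Any solution of a unit instance with $S$ stops can be transformed into a solution with at most $(1+\varepsilon)p_{\min}$ vehicles and $O(\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)})\,S$ stops in expectation. The implied constant is absolute.*

*Proof.* If $p_{\min}\le2/\varepsilon$, take any solution with $p_{\min}$ vehicles, for instance from Lemma 1(ii). It makes at most $p_{\min}|V(E)|\le2S/\varepsilon$ stops.

Otherwise, put $p=\lceil(1+\varepsilon/2)p_{\min}\rceil\le(1+\varepsilon)p_{\min}$. Then $L/p\le C/(1+\varepsilon/2)\le(1-\varepsilon/4)C$. Apply Theorem 2 with $\varepsilon/4$ in place of $\varepsilon$. Every load is an integer less than $C+1$, so the partition is a solution. ∎

In particular, any approximation algorithm for USNP can be made to use at most $(1+\varepsilon)p_{\min}$ vehicles. For fixed $\varepsilon$, its expected ratio grows by only a constant factor.

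In ring grooming with fixed routing, unit requests are arcs of a cycle. A wavelength carries at most $C$ requests on each link, and needs one ADM at every node where one of its requests begins or ends.

**Corollary 1.** *For every $\varepsilon\in(0,1]$, every such ring instance has a solution with at most $1+\varepsilon$ times the minimum number of wavelengths and $O(\varepsilon^{-1}\sqrt{\ln(2/\varepsilon)})$ times the minimum number of ADMs.*

*Proof.* Let $W$ and $S$ be the two minima, and orient all arcs clockwise. A solution with $W$ wavelengths has at most $WS$ ADMs, and also at most $2m\le2CS$. This settles the cases $W\le2/\varepsilon$ and $C\le16/\varepsilon$.

Otherwise, unroll the ring onto $2n$ stations, replacing each arc $(o,d)$ with $d<o$ by the demand $(o,d+n)$. The ring solution with $S$ ADMs becomes a solution on the line with at most $2S$ stops. The load of any set on ring link $x$ is the sum of its loads on links $x$ and $x+n$ of the line.

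Apply Theorem 2 with $p=\lceil(1+\varepsilon/2)W\rceil\le(1+\varepsilon)W$ and accuracy $\varepsilon/16$. Each part has ring load at most
$$(1-\varepsilon/4)C+2(\varepsilon C/16+1)\le C .$$
Its number of ADMs is at most its number of stops on the line. ∎

### 3.2. Larger fleets

With a larger constant multiple of the minimum fleet, the factor on the stops approaches 2. This holds for arbitrary sizes.

**Theorem 4.** *Let $\eta\in(0,1]$. Any solution with $S$ stops, for demands of arbitrary sizes, can be transformed into a solution with $O(\ln(2/\eta))\lceil L/C\rceil$ vehicles and at most $(2+\eta)S$ stops in expectation.*

*Proof.* Put $\kappa=2c\ln(2/\eta)$ and $h=C/\kappa$. Let $P$ be the demand set of a vehicle in the given solution. A link is *busy* for $P$ if its load $\ell_P$ exceeds $h/2$. A demand of $P$ is *inner* if all its links are busy for $P$, and *outer* otherwise.

By Remark 1, the outer demands of $P$ have height at most $h$. Apply Theorem 1 to these groups with $p=\lceil2L/C\rceil$, $\mu=C/2$ and $\theta=r=1$. Condition (3) holds by the choice of $\kappa$. Each vehicle has load at most $L/p+C/2\le C$, and the expected number of stops is at most $(1+\eta)S$.

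A *block* of $P$ is a maximal interval of links that are busy for $P$. Every inner demand of $P$ lies within one block. Over all vehicles, a link belongs to at most $2L/h=2\kappa L/C$ blocks. By Lemma 1(ii), the blocks can be partitioned into at most $2\kappa L/C$ families of pairwise disjoint blocks. Give the inner demands of each family to one new vehicle. Its load never exceeds $C$.

If both links at a station are busy for $P$, they belong to the same block. Hence the inner demands of $P$ incident to a station all go to one vehicle. The inner demands therefore cause at most $S$ stops. In total we have used at most $(2\kappa+2)\lceil L/C\rceil$ vehicles. ∎

## 4. Lower bounds

All instances in this section are unit.

### 4.1. The factor two

**Theorem 5.** *For all integers $C\ge2$ and $j\ge1$, there is an instance of capacity $C$ with $p_{\min}\le3j$ such that, for every $p\ge p_{\min}$,*
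$$\mathrm{OPT}(p)\ge\Big(2-\frac{p}{jC}\Big)\mathrm{OPT}.$$
*On the other hand, every instance satisfies $p_{\mathrm{opt}}\le L\le Cp_{\min}$.*

*Proof.* Put $t=jC$ and take the $4t$ stations
$$a_1,a_1',\dots,a_t,a_t',\ b_t',b_t,\dots,b_1',b_1$$
in this order. For each $i$, create two *through* demands $(a_i,b_i)$ and $(a_i',b_i')$. Add $C-1$ copies of $(a_i,a_i')$ and $C-1$ copies of $(b_i',b_i)$.

Then $L=2t+C-2$, so $p_{\min}\le2j+1\le 3j$. Using one vehicle per index $i$ gives $\mathrm{OPT}=4t$.

Now consider any solution. If only one vehicle stops at $a_i$, it picks up $C$ demands there, so it carries no earlier through demand. If only one vehicle stops at $a_i'$, it arrives with the $C-1$ demands $(a_i,a_i')$, so it carries at most one through demand on arrival.

In either case, the vehicle picks up its first or second through demand at that station, because through demands stay on board until the right half. Each vehicle is therefore the only visitor of at most two stations in the left half. By symmetry, the same holds in the right half. All other stations are visited at least twice, so there are at least $8t-4p$ stops.

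For the last claim, take an optimal solution and cut the journey of each vehicle into maximal intervals on which it is nonempty. Each link lies in at most $L$ of these intervals. Lemma 1(ii) packs them into $L$ vehicles without overlap, and no stop is added. ∎

On these instances, a factor $2-\eta$ requires at least $\eta Cp_{\min}/3$ vehicles. Taking $\eta=1$ shows that the worst-case ratio $p_{\mathrm{opt}}/p_{\min}$ is $\Theta(C)$. Letting $C$ grow shows that $\alpha(\lambda)\ge2$ for every $\lambda$. Together with Theorem 4, this gives $\alpha(\lambda)\to2$.

### 4.2. The minimum fleet

**Theorem 6.** *For every $C\ge1$, the supremum of $\mathrm{OPT}(p_{\min})/\mathrm{OPT}$ over unit instances of capacity $C$ equals $C$.*

*Proof.* Let $g_v$ be the larger of the numbers of demands starting and ending at station $v$. Any solution makes at least $g_v/C$ stops at $v$; this is the station bound of Baïou et al. (2022).

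At each station, pair as many ending demands as possible with starting demands. This joins the demands into chains, each covering an interval, and exactly $g_v$ chains have a demand incident to $v$. Distribute the chains among $p_{\min}$ vehicles by Lemma 1(ii). This is a solution with at most $\sum_vg_v\le C\cdot\mathrm{OPT}$ stops.

For the lower bound we may assume $C\ge2$. Fix integers $R\ge2$ and $s\ge1$. Let $H$ be a $C(R-1)$-regular bipartite graph of girth greater than $C(R-1)$, and let $N$ be its number of vertices. Such graphs exist by Erdős and Sachs (1963), after passing to the bipartite double cover.

Decompose $H$ into perfect matchings, and allot $C$ of them to each $i\in\{1,\dots,R-1\}$. Define a graph $\Gamma$ on the pairs $(z,i)$, where $z$ is a vertex of $H$ and $1\le i\le R$. Join $(z,i)$ to $(z',i+1)$ whenever $zz'$ lies in a matching allotted to $i$.

The edges at a vertex of $\Gamma$ project to distinct edges of $H$. A cycle of $\Gamma$ thus projects to a closed walk of the same length without backtracking. Hence $\Gamma$ also has girth greater than $C(R-1)$.

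Replace each vertex $(z,i)$ by stations $(z,i,0),\dots,(z,i,s)$, and join consecutive ones by $C$ parallel demands. For each edge from $(z,i)$ to $(z',i+1)$, add one demand from $(z,i,s)$ to $(z',i+1,0)$. A *slice* consists of the $N$ stations with the same last two coordinates. Order the slices lexicographically, with any order inside a slice.

Every link between the first slice and the last has load $L=NC$, so $p_{\min}=N$. We may use one vehicle per vertex of $\Gamma$, serving its parallel demands and its outgoing edges. This shows
$$\mathrm{OPT}\le NR(s+1)+NC(R-1).$$

In a solution with $N$ vehicles, every vehicle is full between the first slice and the last. At any station outside these two slices, it therefore picks up as many demands as it drops off. So a vehicle that carries an edge of $\Gamma$ stops at all $s+1$ stations of both ends of that edge.

Each vehicle carries exactly $C$ edges between any two consecutive levels of $\Gamma$. Its $C(R-1)$ edges form a forest, so they cover at least $C(R-1)+1$ vertices. Therefore
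$$\mathrm{OPT}(p_{\min})\ge N\big(C(R-1)+1\big)(s+1).$$
The ratio of the two bounds tends to $C$ as first $s$ and then $R$ tend to infinity. ∎

### 4.3. The dependence on the surplus

**Theorem 7.** *For every $\varepsilon\in(0,1/2]$, there are instances with no parallel demands and arbitrarily large $p_{\min}$ for which*
$$\mathrm{OPT}\big(\lfloor(1+\varepsilon)p_{\min}\rfloor\big)\ge\tfrac1{13}\,\varepsilon^{-1/3}\,\mathrm{OPT}.$$

*Proof.* Put $N=\lfloor1/(2\varepsilon)\rfloor$ and $C=N^2$, and let $R\ge1$ be an integer. A *cluster* is a set of $N$ consecutive stations. From left to right, place

- $RN$ clusters, whose union we call $A$;
- for each $j=1,\dots,N$, a station $z_j$ followed by clusters $B_{j,1},\dots,B_{j,R}$;
- $RN$ further clusters $B'_{j,s}$.

Create one demand from each station of $A$ to each $z_j$. Create one demand from each station of $B_{j,s}$ to each station of $B'_{j,s}$.

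Exactly $RN^2$ demands end at $z_j$, and as many start in the clusters $B_{j,1},\dots,B_{j,R}$. Thus $L=RN^3$ and $p_{\min}=RN$. One vehicle per cluster of origins gives $\mathrm{OPT}\le4RN^2$.

Consider a solution with at most $(1+\varepsilon)p_{\min}$ vehicles. Suppose vehicle $i$ drops off $x_{ij}$ demands at $z_j$ and picks up $y_{ij}$ in $B_{j,1},\dots,B_{j,R}$. Put $u_{ij}=\min\{x_{ij},y_{ij}\}$ and $u_i=\sum_ju_{ij}$.

On the link after $B_{j,R}$, vehicle $i$ has at least $x_{ij}-u_{ij}$ empty seats. That link has load $L$, so the whole fleet has at most $\varepsilon L$ empty seats there. Summing over $j$ gives
$$\sum_iu_i\ge L-N\varepsilon L\ge L/2 .$$

Let $S_i$ be the number of stops of vehicle $i$. The demands ending at $z_j$ have distinct origins, so $x_{ij}\le S_i$. The $y_{ij}$ demands form a simple bipartite graph, which has at least $2\sqrt{y_{ij}}$ vertices. These graphs are vertex-disjoint for different $j$. Hence
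$$u_i\le\sum_j\sqrt{x_{ij}y_{ij}}\le\sqrt{S_i}\sum_j\sqrt{y_{ij}}\le S_i^{3/2}.$$
Also $u_i\le\sum_jx_{ij}\le C$, since all demands from $A$ use the link before $z_1$. It follows that $S_i\ge u_i^{2/3}\ge u_i/C^{1/3}$. Therefore
$$\sum_iS_i\ge\frac{RN^3}{2N^{2/3}}\ge\frac{N^{1/3}}{8}\,\mathrm{OPT}.$$
The claim follows from $N\ge1/(4\varepsilon)$. ∎

## 5. Concluding remarks

For unit demands, the conflict between fleet size and stops is unbounded only when the fleet has essentially no surplus. Any fixed percentage of spare vehicles reduces the loss to a constant, whatever the capacity. No fixed multiple of the minimum fleet brings the worst-case loss below 2.

Two questions remain open. First, we have not determined the exponent of $1/\varepsilon$ in $\alpha(1+\varepsilon)$, which lies between $1/3$ and $1$. By Remark 2, an exponent below 1 would require vehicles to be loaded unevenly. Second, for arbitrary sizes Theorem 4 gives a constant loss with a constant multiple of the minimum fleet, but we do not know how small that multiple can be.

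## Appendix A. Proof of Theorem 1

Put $\gamma=\theta/264$ and $A=\gamma^2r\mu/(4h)$. By (3), a sufficiently large absolute constant $c$ ensures
$$A\ge2\qquad\text{and}\qquad11\cdot972\,\gamma^{-3}e^{-A}\le\eta/2. \tag{5}$$

Start with one convoy of $p$ vehicles holding $F$. Whenever a convoy has $q>r$ vehicles, divide it into convoys of $\lfloor q/2\rfloor$ and $\lceil q/2\rceil$ vehicles. Divide its demands by Lemma 4, using fresh randomness, the restrictions of the original groups, and the parameters
$$a=\frac{\lfloor q/2\rfloor}{q},\qquad M=2q\mu,\qquad\tau=\gamma\mu q\,u^{-1/4},\qquad\text{where }u=\frac qr>1 .$$
If any division occurs, each final convoy has at least $r/2$ vehicles. This gives the bound on the number of convoys.

Each new convoy has between $q/3$ and $2q/3$ vehicles. Along any branch of the recursion, the values of $u$ exceed 1 and decrease by a factor of at least $3/2$ at each step. Therefore, along any branch,
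$$\sum u^{-1/4}\le\frac1{1-(2/3)^{1/4}}<11. \tag{6}$$

**Step 1: loads.** We have $\tau\le M$ and $\tau^2/(2Mh)=A\sqrt u\ge2$. So $\tau$ lies in the range required by Lemma 4.

On any link, one division changes the load per vehicle by at most $8\tau/(q/3)=24\gamma\mu u^{-1/4}$. By (6), the total change along a branch is at most $264\gamma\mu=\theta\mu$. By induction along the branch, the load per vehicle never exceeds $2\mu$, which justifies the choice of $M$. This proves (i).

**Step 2: groups.** Fix a group $P$ and a station $v$. At a division with parameter $u$, we have $T\le3u^{1/4}/\gamma$. Condition on all earlier divisions. By Lemma 4(ii), the probability that the demands of $P$ incident to $v$ are separated at this division is at most
$$\delta(u)=972\,\gamma^{-3}u^{3/4}e^{-A\sqrt u}.$$
Since $A\ge2$ and $e^{\sqrt u-1}\ge\sqrt u$, we have $e^{-A\sqrt u}\le e^{-A}/u$. Hence $\delta(u)\le972\,\gamma^{-3}e^{-A}u^{-1/4}$. By (5) and (6), the sum of the values $\delta(u)$ along any branch is at most $\eta/2$.

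If a convoy holds some of these demands, the expected number of its two children that hold some is at most $1+\delta(u)$. By induction from the final convoys upward, the expected number of final convoys holding some is at most
$$\max_{\text{branches}}\ \prod\big(1+\delta(u)\big)\le e^{\eta/2}\le1+\eta .$$
This proves (ii). ∎

## References

- Antoniadis, A., Hüffner, F., Lenzner, P., Moldenhauer, C., Souza, A., 2011. Balanced interval coloring, in: Proceedings of STACS 2011. arXiv:1012.3932.
- Baïou, M., Colares, R., Kerivin, H., 2021. The complexity of the Unit Stop Number Problem and its implications to other related problems. Preprint hal-03120087.
- Baïou, M., Colares, R., Kerivin, H., 2022. Complexity, algorithmic, and computational aspects of a dial-a-ride type problem. Preprint hal-03578358.
- Buchsbaum, A.L., Karloff, H., Kenyon, C., Reingold, N., Thorup, M., 2004. OPT versus LOAD in dynamic storage allocation. *SIAM Journal on Computing* 33, 632–646.
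- Chan, T.M., Grant, E., Könemann, J., Sharpe, M., 2012. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling, in: Proceedings of SODA 2012.
- Chiu, A.L., Modiano, E.H., 2000. Traffic grooming algorithms for reducing electronic multiplexing costs in WDM ring networks. *Journal of Lightwave Technology* 18, 2–12.
- de Werra, D., 1971. Equitable colorations of graphs. *Revue française d'informatique et de recherche opérationnelle* 5, 3–8.
- Erdős, P., Sachs, H., 1963. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg* 12, 251–257.
- Flammini, M., Moscardelli, L., Shalom, M., Zaks, S., 2008. Approximating the traffic grooming problem. *Journal of Discrete Algorithms* 6, 472–479.
- Gerstel, O., Lin, P., Sasaki, G., 1998. Wavelength assignment in a WDM ring to minimize cost of embedded SONET rings, in: Proceedings of IEEE INFOCOM 1998.
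- Kierstead, H.A., Trotter, W.T., 1981. An extremal problem in recursive combinatorics. *Congressus Numerantium* 33, 143–153.
- Pimenta, V., Quilliot, A., Toussaint, H., Vigo, D., 2017. Models and algorithms for reliability-oriented dial-a-ride with autonomous electric vehicles. *European Journal of Operational Research* 257, 601–613.
- Twigg, A., Xavier, E.C., 2015. Locality-preserving allocations problems and coloured bin packing. arXiv:1508.03992.
- Varadarajan, K., 2010. Weighted geometric set cover via quasi-uniform sampling, in: Proceedings of STOC 2010.
- Zhang, X., Qiao, C., 2000. An effective and comprehensive approach for traffic grooming and wavelength assignment in SONET/WDM rings. *IEEE/ACM Transactions on Networking* 8, 608–617.
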